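# UNIFORM BAYES PREDICTION WITH ONE ATTENTION LAYER: LATENT TASKS, HORIZON, AND SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how large one layer of causal self-attention with linear logits must be to approximate a Bayes predictive kernel at every history. Histories are written one token per step. Size counts the heads plus the logarithm of the largest value norm; scores and embedding dimension are unrestricted. Consider Bernoulli bandits with at most $K$ latent tasks, at most $K$ arms, means in $[0.1,0.9]$, and horizon $H$. For $K\le H^{1-\Omega(1)}$ and error $H^{-O(1)}\le\varepsilon\le1/100$, the logarithm of the worst-case size is

$$\Theta\Big(\log H+\sqrt{K\min\{K,\log(1/\varepsilon)\}}\,\log\log H\Big).$$

Polynomial size therefore suffices at small fixed error exactly when $K=O((\log H/\log\log H)^2)$, and at inverse-polynomial error exactly when $K=O(\log H/\log\log H)$. With no restriction on any weight, every fixed bandit in this class with an informative arm needs $\Omega(H)$ heads at sufficiently small fixed error, and this is tight for two tasks. For a separate bandit with at most $H$ tasks and arms and some nearly deterministic rewards, estimating the value of every policy to within one unit requires size $2^{\Omega(\sqrt H)}$. The lower bounds apply to every training method. The upper bounds are constructions and do not analyze training.

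## 1 INTRODUCTION

An agent that does not know its task can act Bayes-optimally by planning under the posterior predictive distribution. Anonymous (2026) gives conditions under which one layer of causal self-attention learns this distribution from outcomes alone. The step from prediction to planning in that paper uses an error bound at every history and action. For the multi-head model, the bound rests on a rank condition that fails when a history contains three or more independently varying tokens. A nonzero score initialization removes the obstruction, but the resulting guarantee controls only average error on a parity target. We ask how far the uniform guarantee can be extended when histories are written one token per step. We study latent bandits, the class that contains that paper's planning experiment.

The closest lower bounds clear the softmax denominators and bound the degree of the resulting polynomial (Hsu, 2026; Hsu & Xu, 2026; Rajaraman et al., 2026; Viswanathan et al., 2026). They show that $n$-bit parity needs $n$ heads and determine the cost of representing the sign of each symmetric function. This method cannot give more than a linear bound. For a two-task posterior it gives much less: the sign of a majority needs one head, and majority has rational approximations of logarithmic degree (Newman, 1964). Positive results on Bayesian prediction by Transformers use additional layers or feedforward blocks (Kang et al., 2026; Feder & Urbanke, 2026).

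Our main result determines, up to polynomial factors, how the required size depends jointly on the number of tasks, the horizon, and the error. The lower bound is superpolynomial already for polylogarithmically many tasks, and it holds in the standard bandit with one good arm. The matching construction shows that, at fixed error, the exponent grows only as the square root of the number of tasks. A second argument raises the logarithmic rational-degree bound to a tight linear bound, for arbitrary real weights.

We also show that an exponential cost arises when only policy values must be accurate, and we derive training-time lower bounds. All proofs are in the appendices. Appendix F identifies the techniques taken from earlier work.

## 2 LATENT BANDITS, ATTENTION MARGINS, AND SIZE

A *latent bandit* has a finite task set $\mathcal E$, a positive prior $\nu$, a finite arm set $\mathcal A$, and means $\mu_e(a)\in(0,1)$. A task $e\sim\nu$ is drawn once. Each pull of arm $a$ then gives an independent Bernoulli reward with mean $\mu_e(a)$. For $1\le k\le H$, a stage-$k$ history is $h=(a_1,r_1,\dots,a_{k-1},r_{k-1})$, and the Bayes prediction is

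$$q(h,a)=\sum_{e\in\mathcal E}\nu(e\mid h)\,\mu_e(a).$$

Every history is reachable. Let $\mathcal B_K$ be the class of latent bandits with at most $K$ tasks, at most $K$ arms, and means in $[0.1,0.9]$. Throughout, $H\ge3$ and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The input $(h,a)$ consists of the step tokens $(t,a_t,r_t)$ followed by the query token $(k,a)$. Tokens are embedded as vectors of norm at most one, in any dimension. Let $x_j$ be the embedded tokens and $u$ the embedded query. A head with score matrix $A$ and value vector $v$ outputs $\sum_j\alpha_jv^\top x_j$, where $\alpha_j\propto\exp(u^\top Ax_j)$ and the sum includes the query.

A *margin* $F$ is a sum of $M\ge1$ heads, and it predicts $\widehat q=\operatorname{sigmoid}(F)$. Define

$$W=\max_{i\le M}\|v_i\|,\qquad \operatorname{size}(F)=M+\log(1+W).$$

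The margin is *$\varepsilon$-accurate* if $|\widehat q(h,a)-q(h,a)|\le\varepsilon$ for all $h$ and $a$. Let $S(K,H,\varepsilon)$ be the supremum, over bandits in $\mathcal B_K$, of the least size of an $\varepsilon$-accurate margin.

In the paired network of Anonymous (2026), the difference of the two logits is a margin with two heads per pair. Its value vectors are rescaled by factors of absolute value at most $\sqrt2$.

At a fixed stage and query arm, every head has the form

$$\varphi(h)=\frac{w_0c_0+\sum_t w_t(a_t,r_t)\,c_t(a_t,r_t)}{w_0+\sum_t w_t(a_t,r_t)},\qquad w_t>0,\quad |c_t|\le W. \tag{1}$$

The lower bounds use only (1). They therefore also hold when a step is written as several tokens whose embeddings depend only on $(t,a_t,r_t)$.

## 3 THE SIZE OF A UNIFORMLY ACCURATE PREDICTOR

Write $D=\sqrt{K\min\{K,\log(1/\varepsilon)\}}$.

**Theorem 1** (Size law). *Fix $\gamma\in(0,1)$ and $b>0$. For all sufficiently large $H$, all $2\le K\le H^{1-\gamma}$, and all $H^{-b}\le\varepsilon\le1/100$,*

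$$\log S(K,H,\varepsilon)=\Theta(\log H+D\log\log H).$$

*The implied constants depend only on $\gamma$ and $b$.*

**Corollary 2** (Thresholds for polynomial size). *Let $K=K(H)\ge2$. For fixed $\varepsilon\le1/100$, the size $S(K,H,\varepsilon)$ is polynomially bounded in $H$ if and only if $K=O((\log H/\log\log H)^2)$. For $\varepsilon=H^{-b}$ with fixed $b>0$, it is polynomially bounded if and only if $K=O(\log H/\log\log H)$.*

The planning bound $H(H+1)\varepsilon$ of Anonymous (2026, Lemma 37) is informative only for $\varepsilon<1/H$. The second threshold thus marks where polynomial size stops sufficing for that route to planning.

**The lower bound.** The *needle bandit* has tasks and arms $\{0,\dots,K-1\}$ and a uniform prior. Its means are $\mu_e(e)=0.9$ and $\mu_e(a)=0.1$ for $a\ne e$.

**Theorem 3** (Lower bound for the needle bandit). *Let $K\ge5$ and $\varepsilon\le1/100$, and suppose that $m=\lfloor H/(8K\lceil\log(K/\varepsilon)\rceil)\rfloor\ge2$. Every $\varepsilon$-accurate margin for the needle bandit satisfies*

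$$M\log\Big(2+\frac{MW}{\varepsilon}\Big)\ \ge\ \frac{c\,\varepsilon^2}{KH\log H}\,(\log 2m)^{cD}.$$

The proof cuts the history in two. Whether some task has positive total evidence is an OR of comparisons between the two parts. Approximating the OR requires degree of order $D$. The evidence can take about $m$ levels, and each unit of degree then multiplies the matrix rank by a power of $\log 2m$. Each head supplies only polynomial rank.

**The upper bound.** The following construction uses the one-hot token embedding.

**Theorem 4** (Construction for every latent bandit). *Let $K\ge2$ and $\varepsilon\le1/100$. Every bandit in $\mathcal B_K$ has an $\varepsilon$-accurate margin with*

$$M\le H\,(K/\varepsilon)^C\,\big(\log(HK/\varepsilon)\big)^{CD},\qquad \log(1+W)\le H\,(K/\varepsilon)^C\log H .$$

The Bayes logit is an expectation of a function of the best task under randomly perturbed log-likelihoods. The ranks of the tasks are distinct, so one polynomial of degree $O(D)$ selects the best task with small total error. Smoothing the comparisons and sampling Fourier frequencies converts this polynomial into heads.

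## 4 LINEAR WIDTH AT ARBITRARY WEIGHTS

The term $\log H$ in Theorem 1 comes from a bound that does not involve $W$.

**Proposition 5** (Bounded approximation of majority). *Let $F=\sum_{i\le M}N_i/Z_i$ on $\{0,1\}^n$, where $N_i$ and $Z_i$ are affine and $Z_i>0$ on the cube. Suppose that $|F|\le B$ and that, for some $\theta$ and $\delta>0$,*

$$F(z)\ge\theta+\delta\ \text{ if }|z|>n/2,\qquad F(z)\le\theta-\delta\ \text{ otherwise}.$$

*Then $M\ge c_1n$, where $c_1>0$ depends only on $B$ and $\delta$.*

The proof finds a large subcube on which $F$ has a *relative-error* polynomial approximation of degree $O(M)$. Cancellation between heads cannot amplify a relative error of this kind, so their weights play no role.

**Theorem 6** (Linear width for every informative bandit). *Fix a latent bandit with means in $[0.1,0.9]$ and an arm whose means are not all equal. Let $\Delta$ be the largest gap between consecutive distinct means of this arm, and fix $\varepsilon<\min\{0.1,\Delta/2\}$. Every $\varepsilon$-accurate margin has $M\ge c_2H$, where $c_2>0$ depends only on the bandit and $\varepsilon$. If there are two tasks, $C|\mathcal A|H/\varepsilon$ heads suffice.*

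Experiment 6 of Anonymous (2026) uses two tasks and an arm with means $0.9$ and $0.1$. Run to horizon $H$, that bandit requires $\Theta(H)$ heads at every fixed error below $0.1$.

## 5 POLICY EVALUATION AND TRAINING TIME

Uniform accuracy includes very unlikely histories, so one might hope that accurate policy values are cheap. Let $V^\pi$ be the Bayes value of a history policy $\pi$. Let $\widehat V^\pi$ be its value when rewards are drawn from $\widehat q$.

**Theorem 7** (Evaluating all policies). *For every sufficiently large $H$, there is a latent bandit with at most $H$ tasks, at most $H$ arms, and means in $[H^{-2},1-H^{-2}]$ with the following property. Every margin for which*

$$|\widehat V^\pi-V^\pi|\le1\quad\text{for all policies }\pi \tag{2}$$

*satisfies $M\log(2+MW)\ge2^{c\sqrt H}$. In particular, its size is $2^{\Omega(\sqrt H)}$.*

Gradient flow cannot produce large value vectors quickly. The bounds therefore give a tradeoff between width and training time.

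**Corollary 8** (Width or doubly exponential time). *Train the paired network of Anonymous (2026) by population or empirical gradient flow on average cross-entropy. Keep the embeddings fixed, and use any paired initialization whose value vectors have norm at most $e^H$. For sufficiently large $H$, consider either setting:*

1. *The needle bandit with $(\log H)^2\le K\le\sqrt H$, the goal of $1/100$-accuracy, and $B=(\log H)^{c\sqrt K}$.*
2. *The bandit of Theorem 7, the goal (2), and $B=2^{c\sqrt H}$.*

*A network with at most $B$ head pairs does not reach the goal before time $e^B$.*

## 6 LIMITATIONS

The results concern one layer with linear logits and stepwise tokens. A token that encodes the whole history avoids the lower bounds. So does a nonlinear readout: $K$ heads can compute the task log-likelihoods, and a softmax over them gives the posterior.

The superpolynomial bounds charge for $\log(1+W)$. They do not settle the question of Rajaraman et al. (2026) on explicit exponential head complexity at unlimited precision. Theorem 4 does not show that training finds its margin. Theorem 7 concerns evaluation of all policies, and a smaller, inaccurate model could still induce a good policy.

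## REFERENCES

N. Amsel, G. Yehudai, and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.

Anonymous. Action-conditioned predictive learning with causal self-attention: Identification, initialization, and planning. Submitted to ICLR 2027, 2026.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.

M. Feder and R. Urbanke. Learning source structure: Bayesian prediction with Transformers. arXiv:2610.18725, 2026.

D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

D. Hsu and M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.

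J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16, 1996.

G. Kang, C. J. Lee, and X. Cheng. Transformers can learn posterior predictive distributions in-context. arXiv:2605.26713, 2026.

A. R. Klivans and A. A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Computational Complexity*, 19, 2010.

T. Lee and S. Zhang. Composition theorems in communication complexity. In *ICALP*, 2010.

D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. In *STOC*, 1992.

R. Rajaraman, R. Sundaram, and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67, 2003.

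C. Sanford, D. Hsu, and M. Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.

A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

A. A. Sherstov. Algorithmic polynomials. *SIAM Journal on Computing*, 49, 2020.

Y. Shi and Y. Zhu. Quantum communication complexity of block-composed functions. *Quantum Information and Computation*, 9, 2009.

K. Viswanathan, P. Dimitrov, S. Rocca, and S. Sirikonda. Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341, 2026.

## A RANK BOUNDS AND THE NEEDLE BANDIT

### A.1 The approximate rank of a margin

**Lemma 9** (Rank supplied by the heads). *Fix a stage and a query arm, and cut the history at a fixed position into a nonempty prefix $x$ and a suffix $y$. For every $\delta>0$, the matrix $[F(xy)]_{x,y}$ is entrywise within $\delta$ of a matrix of rank at most*

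$$CM|\mathcal A|H\log H\cdot\log(2+MW/\delta).$$

*Proof.* Consider one head in the form (1), and count the query as part of the suffix. Let $e^{s_1(x)}$ and $e^{s_2(y)}$ be the total weights of the two parts. Let $\bar c_1(x),\bar c_2(y)\in[-W,W]$ be their weighted mean values. Then

$$\varphi(xy)=\bar c_2(y)+\big(\bar c_1(x)-\bar c_2(y)\big)\operatorname{sigmoid}\big(s_1(x)-s_2(y)\big).$$

If $w$ is the largest weight in $x$, then $s_1(x)\in[\log w,\log w+\log H]$. There are at most $2|\mathcal A|H$ possible values of $w$. The rows therefore split into at most $2|\mathcal A|H\lceil\log H\rceil$ groups, on each of which $|s_1(x)-s|\le1/2$ for a constant $s$.

The sigmoid is analytic and bounded by one on the strip $|\operatorname{Im}\zeta|\le\pi/2$, because $\operatorname{Re}e^{-\zeta}\ge0$ there. Its $j$th Taylor coefficient at a real point is thus at most $(2/\pi)^j$ in absolute value. On each group, expand at $s-s_2(y)$ and keep $J$ terms. This gives a matrix of rank at most $J$ with error at most $2\pi^{-J}$.

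Entrywise multiplication by $\bar c_1(x)-\bar c_2(y)$ at most doubles the rank and multiplies the error by at most $2W$. Adding $\bar c_2(y)$ adds at most one to the rank. Sum over the groups and heads, with $J=\lceil\log(2+4MW/\delta)\rceil$. □

### A.2 An OR of signed comparisons

For $m\ge2$, let $X=\{\pm1\}\times\{0,\dots,m-1\}$ and define

$$g\big((\sigma,u),(\sigma',u')\big)=\sigma\sigma'\operatorname{sign}\big(u-u'+\tfrac12\big),\qquad \Lambda_m=\frac1m\sum_{u=0}^{m-1}\csc\frac{\pi(u+1/2)}m .$$

We have $\Lambda_m\ge1$ and $\Lambda_2=\sqrt2$. The inequality $\csc s\ge1/s$ also gives $\Lambda_m\ge\pi^{-1}\log2m$.

Let $\mathrm{OR}_n:\{\pm1\}^n\to\{0,1\}$ equal one exactly when some coordinate is $+1$. For $x,y\in X^n$, put

$$\Phi(x,y)=\mathrm{OR}_n\big(g(x_1,y_1),\dots,g(x_n,y_n)\big).$$

Write $\deg_\delta$ for the least degree of a real polynomial with pointwise error at most $\delta$. Buhrman et al. (1999) prove that

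$$\deg_\delta(\mathrm{OR}_n)\ge c\sqrt{n\min\{n,\log(1/\delta)\}}\qquad(0<\delta\le1/3). \tag{3}$$

**Lemma 10** (Rank required by the comparisons). *Let $0<\delta\le1/6$ and $d=\deg_{2\delta}(\mathrm{OR}_n)$. Every matrix $R$ entrywise within $\delta$ of $\Phi$ has rank at least $\delta^2\Lambda_m^{2d}/4$.*

*Proof.* Define the $m\times m$ matrix $\mathsf C_{uu'}=\csc(\pi(u-u'+1/2)/m)$. Its entries have sign $\operatorname{sign}(u-u'+1/2)$. Its entrywise absolute value $|\mathsf C|$ is circulant with row sums $m\Lambda_m$, and so has operator norm $m\Lambda_m$.

To compute $\|\mathsf C\|$, put $\omega_l=\pi(2l-m+1)/m$. The identity $\sum_{l=0}^{m-1}e^{\mathrm i\omega_lt}=\sin(\pi t)/\sin(\pi t/m)$, at $t=u-u'+1/2$, gives

$$\mathsf C_{uu'}=\sum_{l=0}^{m-1}\big[(-1)^ue^{\mathrm i\omega_l(u+1/2)}\big]\big[(-1)^{u'}e^{-\mathrm i\omega_lu'}\big].$$

The frequencies are spaced by $2\pi/m$. Each bracketed matrix is therefore $\sqrt m$ times a unitary matrix, and $\|\mathsf C\|=m$.

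Let $\mathbf1=(1,1)^\top$ and $\mathbf s=(1,-1)^\top$. Define two matrices on $X\times X$ by

$$E_0=\frac{\mathbf1\mathbf1^\top\otimes|\mathsf C|}{4m^2\Lambda_m},\qquad E_1=\frac{\mathbf s\mathbf s^\top\otimes\mathsf C}{4m^2\Lambda_m}.$$

The entries of $E_0$ form a probability distribution under which $g$ is a uniform sign. The matrix $E_1$ is the entrywise product of $E_0$ and $g$. Moreover,

$$\|E_0\|=\frac1{2m},\qquad\|E_1\|=\frac1{2m\Lambda_m},\qquad E_0^\top E_1=E_0E_1^\top=0 .$$

By linear programming duality, there is $\psi:\{\pm1\}^n\to\mathbb R$ with $\sum_z|\psi(z)|=1$ and $\sum_z\psi(z)\mathrm{OR}_n(z)>2\delta$ whose coefficients $\widehat\psi(I)=\sum_z\psi(z)\prod_{j\in I}z_j$ vanish for $|I|<d$. Set

$$\Psi(x,y)=2^n\,\psi\big(g(x_1,y_1),\dots,g(x_n,y_n)\big)\prod_jE_0(x_j,y_j).$$

Then $\sum_{x,y}|\Psi(x,y)|=1$ and $\langle\Psi,\Phi\rangle>2\delta$. Fourier expansion of $\psi$ gives

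$$\Psi=\sum_{|I|\ge d}\widehat\psi(I)\bigotimes_{j=1}^nE_{\mathbf1\{j\in I\}}.$$

Distinct summands have orthogonal row spaces and orthogonal column spaces, and $|\widehat\psi(I)|\le1$. Hence $\|\Psi\|\le(2m)^{-n}\Lambda_m^{-d}$. Since $\|R\|_F\le2(2m)^n$,

$$\delta<\langle\Psi,R\rangle\le\|\Psi\|\sqrt{\operatorname{rank}R}\,\|R\|_F\le2\Lambda_m^{-d}\sqrt{\operatorname{rank}R}.\qquad\square$$

**Proposition 11** (Reduction). *Let $\varepsilon\le1/100$. Suppose there are nonempty prefixes $h_x$ of a common length, suffixes $h'_y$ of a common length, and an arm $a$ such that*

$$\big|\widehat q(h_xh'_y,a)-\big(0.9-0.8\,\Phi(x,y)\big)\big|\le2\varepsilon\qquad\text{for all }x,y\in X^n.$$

*Then*

$$M\log(2+MW/\varepsilon)\ge\frac{c\,\varepsilon^2}{|\mathcal A|H\log H}\,\Lambda_m^{\,c\sqrt{n\min\{n,\log(1/\varepsilon)\}}}.$$

*Proof.* The logit function is $14$-Lipschitz on $[0.08,0.92]$. On these inputs, $F$ is therefore within $28\varepsilon$ of $(1-2\Phi)\log9$. Let $R'$ be the approximation from Lemma 9 with error $\varepsilon$. The matrix with entries $(\log9-R'_{xy})/(2\log9)$ is within $7\varepsilon$ of $\Phi$ and has rank at most $\operatorname{rank}R'+1$. Apply Lemma 10 with $\delta=7\varepsilon$, and then (3). □

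### A.3 Embedding the comparisons in a history

*Proof of Theorem 3.* Let $s_e$ be the number of successes minus the number of failures on arm $e$. The posterior is proportional to $9^{s_e}$. If arm $0$ is never pulled, then

$$q(h,0)=0.1+\frac{0.8}{1+\sum_{e\ge1}9^{s_e}}.$$

Put $n=\lfloor(K-1)/4\rfloor$, $G=2\lceil\log(K/\varepsilon)\rceil$, and $N=2mG$. Label $4n$ of the nonzero arms by triples $(j,\tau,\tau')\in[n]\times\{\pm1\}^2$. The prefix and the suffix each contain one block of $N$ pulls of every nonzero arm. The total length is less than $4KmG\le H$. By choice of its rewards, a block can contribute any even integer in $[-N,N]$ to $s_e$.

Write $x_j=(\sigma_j,u_j)$ and $y_j=(\sigma'_j,u'_j)$, and choose the contributions as follows.

- The prefix contributes $G\tau\tau'(2u_j+1)$ to arm $(j,\tau,\tau')$ if $\sigma_j=\tau$, and $-N$ otherwise.
- The suffix contributes $-2G\tau\tau'u'_j$ to that arm if $\sigma'_j=\tau'$, and $-N$ otherwise.
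- Both parts contribute $-N$ to every unlabeled nonzero arm.

For $e=(j,\sigma_j,\sigma'_j)$, we have $|s_e|\ge G$ and $\operatorname{sign}s_e=g(x_j,y_j)$. Every other nonzero arm has $s_e\le-G$. Consequently,

$$\big|q(h_xh'_y,0)-(0.9-0.8\,\Phi(x,y))\big|\le K9^{-G}\le\varepsilon .$$

Proposition 11 applies with $n\ge K/8$. The same construction works with $2$ in place of $m$. Finally,

$$\max\{\Lambda_2,\Lambda_m\}\ge\max\{\sqrt2,\pi^{-1}\log2m\}\ge(\log2m)^{1/5}.\qquad\square$$

## B CONSTRUCTION OF A UNIFORMLY ACCURATE MARGIN

### B.1 Two approximation lemmas

**Lemma 12** (Selecting rank zero). *For integers $1\le\ell\le K$, there is a polynomial $p$ of degree at most $10\sqrt{K\ell}$ such that*

$$p(0)=1,\qquad |p|\le1\text{ on }[0,K],\qquad\sum_{r=1}^{K-1}|p(r)|\le2^{-\ell}.$$

*The sum is zero when $\ell=K$.*

*Proof.* Let $t=\lceil3\sqrt{K/\ell}\rceil$ and define $Q(K\sin^2\theta)=\big(\sin t\theta/(t\sin\theta)\big)^2$. This is a polynomial of degree $t-1$ with $Q(0)=1$. On $[0,K]$ it satisfies $0\le Q(r)\le\min\{1,\ell/(9r)\}$. Set

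$$p(r)=Q(r)^{\ell+2}\prod_{i=1}^{\ell}\Big(1-\frac ri\Big).$$

Its degree is at most $\ell+9\sqrt{K\ell}\le10\sqrt{K\ell}$, and it vanishes at $1,\dots,\ell$.

For $r\in[j,j+1]$ with integer $0\le j<\ell$, the product has absolute value at most $j!(\ell-j)!/\ell!\le1$. For $\ell\le r\le K$, it has absolute value at most $r^\ell/\ell!\le(er/\ell)^\ell$, so

$$|p(r)|\le(e/9)^\ell\big(\ell/(9r)\big)^2\le1 .$$

Summing over integers $r>\ell$ gives at most $3^{-\ell}\ell/81\le2^{-\ell}$. □

**Lemma 13** (Polynomials of one additive statistic). *Fix an arm $a$ and a function $\xi:\mathcal A\times\{0,1\}\to[-1,1]$, and put $y(h)=H^{-1}\sum_t\xi(a_t,r_t)$. Let $Q$ have degree at most $n$ and satisfy $|Q|\le B$ on $[-1,1]$, and let $\delta\in(0,1)$. Under the one-hot embedding, there are $n+1$ heads whose sum is within $B\delta$ of $Q(y(h))$ at every input $(h,a)$ and is zero at all other query arms. Their value norms are at most $BH^2(8(n+1)^3/\delta)^n$.*

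*Proof.* Put $\tau=\delta/(4(n+1)^2)$ and $\Pi(y)=\prod_{j=1}^{n+1}(1+j\tau y)$. On $[-1,1]$ we have $1-\delta/4\le\Pi\le e^{\delta/4}$, and hence $|Q/\Pi-Q|\le B\delta$. Partial fractions give

$$\frac{Q(y)}{\Pi(y)}=\sum_{j=1}^{n+1}\frac{b_j}{1+j\tau y},\qquad b_j=\frac{Q(-1/(j\tau))}{\prod_{i\ne j}(1-i/j)} .$$

Chebyshev's extremal inequality gives $|Q(y)|\le B(2|y|)^n$ for $|y|\ge1$. Therefore $|b_j|\le B(2(n+1)/\tau)^n$.

With the one-hot embedding, positive token weights and real token values can be prescribed freely. In head $j$, give step token $(t,a_t,r_t)$ weight $1+j\tau\xi(a_t,r_t)$ and value zero. Give query token $(k,a)$ weight $H-k+1$ and value $b_jH/(H-k+1)$. Give the query tokens of other arms value zero. At every stage, the head then outputs $b_j/(1+j\tau y(h))$ at arm $a$ and zero at the other arms. Its value norm is at most $H^2|b_j|$. □

### B.2 Proof of Theorem 4

By duplicating tasks, assume that there are exactly $K$. Fix a query arm $a$. The sigmoid is $1/4$-Lipschitz, so it suffices to approximate $\operatorname{logit}q(h,a)$ within $4\varepsilon$. Each of the four steps below incurs error at most $\varepsilon$.

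Let $\lambda_e(h)=\sum_t\log\Pr_e(r_t\mid a_t)$, whose summands lie in $[-3,0]$. Put $b_e=\operatorname{logit}\mu_e(a)\in[-3,3]$ and $\beta_e=\log(\nu(e)(1-\mu_e(a)))$. Differentiating the log-sum-exp function along $b$ gives

$$\begin{aligned}\operatorname{logit}q(h,a)&=\log\sum_e\exp(\lambda_e+\beta_e+b_e)-\log\sum_e\exp(\lambda_e+\beta_e)\\&=\int_0^1\big\langle b,\operatorname{softmax}(\lambda+\beta+sb)\big\rangle\,ds .\end{aligned}$$

Let $U$ be uniform on $[0,1]$, let $\Gamma_e$ be independent standard Gumbel variables, and set $\zeta_e=\beta_e+Ub_e+\Gamma_e$. By the Gumbel-max identity, the integral equals $\mathbb E\,b_{e^*}$, where $e^*$ maximizes $\lambda_e+\zeta_e$.

**Step 1: ranks.** Let $\rho_e$ count the tasks $e'$ with $\lambda_{e'}+\zeta_{e'}>\lambda_e+\zeta_e$. Almost surely these ranks form a permutation of $0,\dots,K-1$. Take $p$ from Lemma 12 with $\ell=\min\{K,\lceil\log_2(3/\varepsilon)\rceil\}$, and put $d=\lfloor10\sqrt{K\ell}\rfloor$. Then $d\le10K$, $d\le CD$, and

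$$\Big|\operatorname{logit}q(h,a)-\mathbb E\sum_eb_e\,p(\rho_e)\Big|\le\varepsilon .$$

**Step 2: smoothing.** Put $L=8H$ and $J=\lceil L(900K^3/\varepsilon)^2\rceil$. Let $\phi$ be the Fejér mean of order $J$ of the $2L$-periodic function that equals $\mathbf1\{s>0\}$ on $(-L,L)$. It takes values in $[0,1]$.

Write $\|\cdot\|_{\mathrm w}$ for the sum of the absolute values of the Fourier coefficients. This norm is submultiplicative. The nonconstant coefficients of the square wave have modulus at most $1/(\pi|j|)$, so $\|\phi\|_{\mathrm w}\le2+\log J$. The Fejér kernel is at most $\pi^2/(J\theta^2)$ on $[-\pi,\pi]$. Integrating its tail, with $\kappa=\sqrt{L/J}\le1$, gives

$$|\phi(s)-\mathbf1\{s>0\}|\le\frac L{J\kappa}=\kappa\qquad(\kappa\le|s|\le L-\kappa).$$

Let $\zeta_{e'e}$ be $\zeta_{e'}-\zeta_e$ clipped to $[-4H,4H]$, and put $s_{e'e}=\lambda_{e'}-\lambda_e+\zeta_{e'e}$. Since $|\lambda_{e'}-\lambda_e|\le3H$, clipping preserves each comparison, and $|s_{e'e}|\le7H$. When clipping occurs, $|s_{e'e}|\ge H$. The difference of two independent Gumbel variables has density at most $1/4$, so $\Pr(|s_{e'e}|<\kappa)\le\kappa/2$. Define

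$$\widetilde\rho_e=\sum_{e'\ne e}\phi(s_{e'e})\in[0,K],\qquad T(\lambda)=\mathbb E\sum_eb_e\,p(\widetilde\rho_e).$$

Then $\mathbb E|\widetilde\rho_e-\rho_e|\le3K\kappa/2$. Markov's polynomial inequality gives $|p'|\le2d^2/K$ on $[0,K]$. Replacing $\rho_e$ by $\widetilde\rho_e$ therefore costs at most $9Kd^2\kappa\le\varepsilon$.

The function $T$ is a trigonometric polynomial in $\lambda$. Its frequencies lie in $(\pi/L)\mathbb Z^K$ and satisfy $\|\omega\|_1\le2\pi dJ/L\le dJ/H$.

To bound its norm, expand $p(K(1+s)/2)$ in Chebyshev polynomials $T_j(s)$. The coefficients have absolute value at most two, because $|p|\le1$. The three-term recurrence gives $\|T_j(f)\|_{\mathrm w}\le(2\|f\|_{\mathrm w}+1)^j$. For $f=2\widetilde\rho_e/K-1$, we have $\|f\|_{\mathrm w}\le5+2\log J$. Hence

$$\|T\|_{\mathrm w}\le R:=6K(d+1)(11+4\log J)^d .$$

**Step 3: sampling.** Write $T(\lambda)=\sum_\omega c_\omega\cos(\langle\omega,\lambda\rangle+\vartheta_\omega)$ with $c_\omega\ge0$ and $R'=\sum_\omega c_\omega\le R$. If $R'=0$, no heads are needed for this arm. Otherwise, draw $N=\lceil6R^2\varepsilon^{-2}K\log H\rceil$ independent frequencies with probabilities $c_\omega/R'$.

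At a fixed $\lambda$, multiply the average of the sampled cosines by $R'$. By Hoeffding's inequality, the result is within $\varepsilon$ of $T(\lambda)$ except with probability at most $2H^{-3K}$. The vector $\lambda(h)$ is determined by at most $2K$ counts, so it takes at most $H^{2K}$ values. Some sample is therefore accurate at every history.

**Step 4: heads.** For each sampled frequency, $\langle\omega,\lambda(h)\rangle=3dJ\,y(h)$ for a statistic $y$ as in Lemma 13. On $[-1,1]$, the degree-$n$ Taylor polynomial of $\cos(3dJy+\vartheta_\omega)$ has error at most $(3edJ/(n+1))^{n+1}$. Since $\log(R/\varepsilon)\le CdJ$, some $n\le CdJ$ makes this error at most $\varepsilon/(2R)$.

Apply Lemma 13 with $B=2$ and $\delta=\varepsilon/(4R)$, and multiply the value vectors by $R'/N$. The resulting heads approximate the sampled sum within $\varepsilon$.

Repeat the construction for each arm. The total number of heads is at most $CKNdJ$, and $\log(1+W)\le CK^2J\log J$. Substituting $J\le H(K/\varepsilon)^C$ and $d\le\min\{10K,CD\}$ gives both bounds. □

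## C RESTRICTIONS AND THE LINEAR LOWER BOUND

We use the following consequence of Paturi (1992). A threshold function on $n'$ bits whose threshold lies in $[n'/3,2n'/3]$ has $\deg_{1/3}\ge cn'$.

*Proof of Proposition 5.* We may assume that $n$ is large and $M\le n/100$. Each denominator can be written as

$$Z_i=\min Z_i+\sum_jw_{ij}l_{ij}(z),\qquad w_{ij}\ge0,\quad l_{ij}\in\{z_j,1-z_j\}.$$

**Removing dominant coordinates.** For $i=1,\dots,M$ in turn, choose an unfixed coordinate $j$ that maximizes $w_{ij}$, and fix it so that $l_{ij}=1$. Let $I$ be the set of the remaining $n-M$ coordinates. Now

$$Z_i=b_i+\sum_{j\in I}w_{ij}l_{ij},\qquad b_i>0,\quad b_i\ge\max_{j\in I}w_{ij}.$$

**A random restriction.** Independently set each coordinate in $I$ to zero, set it to one, or leave it free, with probability $1/3$ each. Let $T_i$ be the sum of $w_{ij}$ over the newly fixed coordinates with $l_{ij}=1$. Let $U_i$ be the sum over the free coordinates, and put $R_i=U_i/(b_i+T_i)$.

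Write $T_{ij}$ for $T_i$ with the contribution of coordinate $j$ removed. Since $w_{ij}\le b_i$,

$$\mathbb ER_i=\frac13\sum_{j\in I}\mathbb E\frac{w_{ij}}{b_i+T_{ij}}\le\frac23\sum_{j\in I}\mathbb E\frac{w_{ij}}{b_i+T_{ij}+w_{ij}}=2\,\mathbb E\frac{T_i}{b_i+T_i}\le2 .$$

Thus $\sum_iR_i\le4M$ with probability at least $1/2$. With probability tending to one, the numbers of zeros, ones, and free coordinates in $I$ are each within $n/100$ of $|I|/3$. Fix a restriction with both properties. It leaves $n'\ge0.32n$ free coordinates, on which majority becomes a threshold function with threshold in $[n'/3,2n'/3]$.

**A relative-error polynomial.** On this subcube, $p_i=Z_i/(b_i+T_i+U_i)$ is affine and lies in $[1/(1+R_i),1]$. At a fixed input, let $G_1,\dots,G_M$ be independent with $\Pr(G_i=j)=p_i(1-p_i)^j$ for $j\ge0$. Then $\mathbb EG_i=1/p_i-1\le R_i$. For an integer $J$, define

$$\Pi=\Pr\Big(\sum_iG_i\le J\Big)=\prod_ip_i\sum_{j_1+\dots+j_M\le J}\ \prod_i(1-p_i)^{j_i}.$$

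The factor $\prod_ip_i$ clears every denominator of $F$. Hence $\Pi F$ is a polynomial of degree at most $M+J$. Markov's inequality gives $1-4M/(J+1)\le\Pi\le1$. With $J=\lfloor8BM/\delta\rfloor$, we obtain $|\Pi F-F|\le\delta/2$.

The polynomial $(\Pi F-\theta)/(2B)$ takes values in $[-1,1]$. It has absolute value at least $\delta/(4B)$, and its sign is that of the restricted majority. By the Weierstrass theorem, composing it with a univariate polynomial depending only on $B$ and $\delta$ approximates this threshold function within $1/3$. The composition has degree $O_{B,\delta}(M)$. Paturi's bound completes the proof. □

*Proof of Theorem 6.* Let $\mu_-<\mu_+$ be consecutive means of the arm with gap $\Delta$. Choose $f\in(0,1)$ so that the concave function $\psi(\mu)=f\log\mu+(1-f)\log(1-\mu)$ takes the same value at $\mu_-$ and $\mu_+$. Outside $(\mu_-,\mu_+)$, it is at most that value.

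Consider $n_0=H-1$ pulls of this arm with $fn_0+u$ successes, and query the same arm. A task with mean $\mu$ has log-likelihood $n_0\psi(\mu)+u\operatorname{logit}\mu$. Put $\rho=\operatorname{logit}\mu_+-\operatorname{logit}\mu_-$ and $\nu_{\min}=\min_e\nu(e)$. For $u\ge0$, the tasks with mean at most $\mu_-$ have posterior mass at most $e^{-\rho u}/\nu_{\min}$. The symmetric bound holds for $u\le0$. Hence

$$q\ge\mu_+-\frac{e^{-\rho u}}{\nu_{\min}}\quad(u\ge0),\qquad q\le\mu_-+\frac{e^{\rho u}}{\nu_{\min}}\quad(u\le0).$$

Let $\delta=(\Delta/2-\varepsilon)/2$, and fix an even $G\ge2$ with $e^{-\rho(G/2-1)}\le\delta\nu_{\min}$. We may assume that $H$ is large. Let $n$ be the largest odd integer with $Gn\le\min\{f,1-f\}n_0$.

For $z\in\{0,1\}^n$, use $n$ blocks of $G$ rewards, with all rewards in block $j$ equal to $z_j$. Put $\lfloor fn_0\rfloor-Gn/2$ successes in the remaining $n_0-Gn$ positions, which the choice of $n$ permits. Then $u\ge G/2-1$ when $|z|>n/2$, and $u\le-G/2$ otherwise.

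It follows that $\widehat q$ is at least $\delta$ above $(\mu_-+\mu_+)/2$ in the first case, and at least $\delta$ below it in the second. The logit has derivative at least four, so $F$ is separated in the same way. Since $\widehat q\in[0.1-\varepsilon,0.9+\varepsilon]$, the margin is bounded by a constant depending only on $\varepsilon$. By (1), each head is a ratio of affine functions of $z$ with positive denominator. Proposition 5 gives $M\ge c_2H$.

For two tasks, use the log-likelihoods from Appendix B.2. At each arm, $\operatorname{logit}q$ is a function of $s=\lambda_2-\lambda_1$ of the form

$$\log(\alpha_1+\alpha_2e^s)-\log(\alpha_3+\alpha_4e^s),\qquad\alpha_i>0.$$

This function is $1$-Lipschitz and bounded by $\log9$. Also, $s=3Hy(h)$ for a statistic $y$ as in Lemma 13. Jackson's theorem gives a polynomial in $y$ of degree at most $CH/\varepsilon$ with error at most $\varepsilon$ on $[-1,1]$. Lemma 13, with $B=3$ and $\delta=\varepsilon$, realizes it with total margin error at most $4\varepsilon$. Repeat for each arm. □

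## D PROOFS OF THE SIZE LAW AND THE THRESHOLDS

*Proof of Theorem 1.* In the stated range, $\log(HK/\varepsilon)=O(\log H)$. Theorem 4 therefore gives the upper bound.

Write $S=S(K,H,\varepsilon)$. The two-task needle bandit belongs to $\mathcal B_K$. Theorem 6 at error $1/100$ gives $\log S\ge\log H-C$, which suffices for $K<5$.

For $K\ge5$ and large $H$, the parameter in Theorem 3 satisfies $m\ge H^{\gamma/2}$. Every margin obeys

$$M\log(2+MW/\varepsilon)\le2\operatorname{size}(F)^2\log(3/\varepsilon).$$

Hence $\log S\ge c'D\log\log H-C'\log H$, for positive constants $c',C'$ depending on $\gamma$ and $b$. Adding a sufficiently large multiple of the first lower bound proves the claim. □

*Proof of Corollary 2.* For $K\le\sqrt H$, Theorem 1 shows that polynomial size is equivalent to $D=O(\log H/\log\log H)$. At fixed error, $D=\Theta(\sqrt K)$. At error $H^{-b}$, we have $D=\min\{K,\sqrt{bK\log H}\}$. These give the two thresholds. For $K>\sqrt H$, the size is superpolynomial because $S$ is nondecreasing in $K$. □

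## E POLICY EVALUATION AND TRAINING PROOFS

*Proof of Theorem 7.* Use $X$, $g$, and $\Phi$ from Appendix A.2 with $m=2$. Then $|X|=4$, and $g$ is positive on eight pairs. Put $n=\lfloor H/(2\cdot10^6)\rfloor$.

**The bandit.** The tasks are $0$ and the triples $(j,\xi,\xi')\in[n]\times X^2$ with $g(\xi,\xi')=1$. Task $0$ has prior mass $\nu_0=1/(800n+1)$, and every other task has mass $100\nu_0$. First define an idealized bandit with the following $8n+3$ arms.

- Arm $\top$ always pays one, and arm $\bot$ always pays zero.
- Arm $a_*$ has mean $0.9$ in task $0$ and mean $0.1$ in every other task.
- Arm $(1,j,\chi)$, for $\chi\in X$, pays one exactly in the tasks $(j,\xi,\xi')$ with $\xi\ne\chi$.
- Arm $(2,j,\chi)$, for $\chi\in X$, pays one exactly in the tasks $(j,\xi,\xi')$ with $\xi'\ne\chi$.

The actual bandit replaces the means $0$ and $1$ by $H^{-2}$ and $1-H^{-2}$. Under any policy, the two trajectories can be coupled to agree except with probability at most $1/H$. Their values thus differ by at most one. By (2), $|\widehat V^\pi-V_0^\pi|\le2$, where $V_0^\pi$ is the idealized value.

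**Values determine history probabilities.** Let $h$ have length at most $H/2$. Write $P(h)$ and $\widehat P(h)$ for the idealized and predicted probabilities of its rewards when its actions are played in order. Let $\mathcal G$ be either the event that $h$ occurs or its complement.

Consider two policies that first play the actions of $h$. For the remaining $T\ge H/2$ steps, $\pi_0$ plays $\bot$, while $\pi_1$ plays $\top$ on $\mathcal G$ and $\bot$ otherwise. Then

$$V_0^{\pi_1}-V_0^{\pi_0}=TP(\mathcal G),\qquad\widehat V^{\pi_1}-\widehat V^{\pi_0}\le T\widehat P(\mathcal G).$$

The inequality holds because the policies coincide outside $\mathcal G$ and rewards lie in $[0,1]$. It follows that $P(\mathcal G)-\widehat P(\mathcal G)\le4/T$. Using both choices of $\mathcal G$ gives

$$|\widehat P(h)-P(h)|\le8/H. \tag{4}$$

**The hard histories.** For $x,y\in X^n$, let $h_x$ pull the arms $(1,j,x_j)$ and let $h'_y$ pull the arms $(2,j,y_j)$, for $j=1,\dots,n$, with all rewards zero. Put $h=h_xh'_y$, and let $s$ count the indices with $g(x_j,y_j)=1$.

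In the idealized bandit, the tasks consistent with $h$ are task $0$ and the $s$ tasks $(j,x_j,y_j)$. Hence $P(h)\ge\nu_0$, and the idealized prediction at $a_*$ is

$$q_0=0.1+\frac{0.8}{1+100s}.$$

This is within $0.008$ of $0.9-0.8\,\Phi(x,y)$. Apply (4) to $h$ and to its extension by $(a_*,1)$. The two inequalities give $|\widehat q(h,a_*)-q_0|\,P(h)\le16/H$. Therefore

$$|\widehat q(h,a_*)-q_0|\le\frac{16(800n+1)}H\le0.01 .$$

Proposition 11 applies with $\varepsilon=1/100$ and $\Lambda_2=\sqrt2$. For large $H$, the exponential factor absorbs all polynomial factors. □

*Proof of Corollary 8.* Paired initialization gives zero logits, so the initial loss is $\log2$. The loss is nonnegative and satisfies $\frac{d}{dt}\mathcal L=-\|\dot\theta_t\|^2$. By Cauchy–Schwarz, $\|\theta_t-\theta_0\|\le\sqrt{t\log2}$. The margin at time $t$ thus has $M\le2B$ heads and $W\le\sqrt2(e^H+\sqrt t)$.

In both settings, $B$ is superpolynomial in $H$. For $t\le e^B$, we therefore have $M\log(2+100MW)\le CB^2$. If the constant in the definition of $B$ is small enough, Theorem 3 or Theorem 7 requires this quantity to be at least $B^3$ once the goal is reached. These bounds are incompatible for large $H$. □

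## F ADDITIONAL RELATED WORK

The two-part decomposition of a head in Lemma 9 appears in the communication argument of Sanford et al. (2024). Local Taylor expansion is a standard way to approximate a smooth kernel by a low-rank matrix. Lemma 10 follows the pattern matrix and block-composition methods (Sherstov, 2011; Shi & Zhu, 2009; Lee & Zhang, 2010), with a weighting based on the classical discrete Hilbert transform. Rank bounds of the form $2^{\Omega(\sqrt n)}$ for disjointness and disjunctions are due to Razborov (2003) and Klivans & Sherstov (2010). Here the signed comparisons fit inside a bandit posterior and supply the factor $\log\log H$ needed for the sharp thresholds. Amsel et al. (2024) prove exponential head requirements under a different restriction, namely low-rank score matrices.

The square root in Theorem 4 parallels quantum minimum finding (Dürr & Høyer, 1996), although the proof uses no quantum algorithm. Lemma 12 is a variant of known approximations to OR (Kahn et al., 1996; Sherstov, 2020). The sampling step is Maurey's argument as used by Barron (1993). Realizing one-dimensional functions by partial fractions of heads follows Rajaraman et al. (2026) and Viswanathan et al. (2026). Proposition 5 starts from the denominator-clearing step of Hsu (2026) and those papers. It adds the restriction and the relative-error reciprocal, which allow approximate degree to replace threshold degree.
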